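\documentclass{article}

\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{example}[lemma]{Example}

\newcommand{\SOC}[1]{{\mathcal{K}^{#1}}}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\dist}{dist}

\title{Weak Infeasibility in Second Order Cone Programming without Duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The aim of this note is to give a short proof of a theorem of Louren\c{c}o, Muramatsu and Tsuchiya: a weakly infeasible problem over a product of $m$ Lorentz cones and a polyhedral cone contains a weakly infeasible subproblem of dimension at most $m$. The proof consists of a quadratic inequality, an argument with points of least norm, and a count. It uses no dual cones, separation theorems, relative interiors or faces, and its deepest ingredient is the Bolzano--Weierstrass theorem. We also show that the same argument recovers their regularization of strongly feasible problems whose optimal value is not attained.
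\end{abstract}

\section{Introduction}
Many convex models in engineering can be written as second order cone programs (SOCPs) \cite{lobo}. Unlike a linear program, an SOCP can be infeasible even though its constraints can be met to any prescribed accuracy. Consider the problem
\begin{equation*}
\text{find } x \in K\cap (L+c), \tag{$\mathcal{F}$}
\end{equation*}
whose data are a closed convex cone $K\subseteq\R^n$, a subspace $L\subseteq \R^n$ and a vector $c\in\R^n$. We refer to it as $(K,L,c)$. It is \emph{weakly infeasible} if $K$ and $L+c$ are disjoint and yet $\dist(K,L+c)=0$.

Points of $L+c$ can then approach $K$ only by going to infinity, and one may ask how many independent directions this requires. Louren\c{c}o, Muramatsu and Tsuchiya \cite{lmt_sdp} showed that $r-1$ directions suffice for the cone of $r\times r$ positive semidefinite matrices. Liu and Pataki \cite{liu_pataki} gave a bound for arbitrary cones, which equals $2m$ for a product of $m$ nonpolyhedral Lorentz cones and grows when linear inequalities are added. The main theorem of \cite{lmt} (Theorem 9 there) states that $m$ directions suffice, however many linear constraints are present. For the complementary problem of certifying that an SOCP is infeasible, see \cite{waki_muramatsu,liu_pataki} and the recent work of Hu \cite{hu}.

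We know of two proofs of the bound $m$. The original one \cite{lmt} successively relaxes Lorentz cones to half-spaces or whole spaces. It follows the feasibility status through these relaxations by means of relative interior points and dual certificates. It then analyzes the last problem with a separation theorem for partially polyhedral sets, which is derived from Theorem 20.3 of \cite{rockafellar}. The second proof \cite[Section 6.1]{lmt_poly} applies to more general cones. It rests on a facial reduction algorithm, and on duality and separation theorems, that treat polyhedral faces separately.

Our contribution is a proof that needs none of these tools. We keep from \cite{lmt} the idea of trading one Lorentz cone for one direction $d$. The simplification comes from recording a single property of the relaxed cone $\widetilde K$, namely
\[
K\subseteq \widetilde K\subseteq \cl(K+\R d).
\]
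These inclusions can be chained, and they say directly that $K$ can be approached from any point of the last cone along the chosen directions. So there is no feasibility status to follow. The directions themselves come from almost feasible points of least norm, which makes a separation theorem unnecessary. The least norm device is classical in proofs of existence of optimal solutions; see Luo and Zhang \cite{luo_zhang} and the retractive directions of Bertsekas and Tseng \cite{bertsekas_tseng}.

The plan of the note is the following. Section \ref{sec:notation} fixes the notation. Section \ref{sec:relaxation} proves two lemmas, and Section \ref{sec:directions} deduces the theorem from them. Section \ref{sec:attainment} applies the construction to unattained optimal values, and Section \ref{sec:conclusion} concludes.

\section{Notation and preliminary remarks}\label{sec:notation}
Norms and distances are Euclidean, and $\cl$ denotes closure. Write $y\in\R^r$ as $(y_0,\overline y)\in\R\times\R^{r-1}$ and put $[y,z]=y_0z_0-\overline y^T\overline z$. The Lorentz cone is
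\[
\SOC{r}=\{y \mid y_0\geq\norm{\overline y}\}=\{y\mid y_0\geq 0,\ [y,y]\geq 0\}.
\]
The Cauchy--Schwarz inequality gives $[y,z]\geq 0$ for all $y,z\in\SOC{r}$.

By a \emph{cone with $m$ Lorentz factors} we mean a cone given, up to the order of the coordinates, as
\[
K=\SOC{n_1}\times\ldots\times\SOC{n_m}\times P\subseteq\R^n,
\]
where $m\geq 0$ and $P$ is a polyhedral cone. The components $x_{n_1},\ldots,x_{n_m}$ of $x\in\R^n$ in the first $m$ factors are its \emph{Lorentz blocks}. We express the constraint imposed by $P$ as finitely many inequalities $p_j^Tx\geq 0$. Every extended second order cone in the sense of \cite{lmt} has this form, because its other factors are subspaces, half-spaces and half-lines.

For a subspace $L$, the set $K\cap(L+c)$ is nonempty exactly when $c\in K+L$, and $\dist(K,L+c)=\dist(c,K+L)$. Therefore
\begin{equation}\label{eq:weak}
(K,L,c)\text{ is weakly infeasible}\iff c\in\cl(K+L)\setminus(K+L).
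\end{equation}

\section{Relaxation along one direction}\label{sec:relaxation}
In this section $K$ is a cone with $m$ Lorentz factors. We first show that a direction with a nonzero Lorentz block allows us to remove a Lorentz factor. The half-space and the computation are essentially those of \cite[Lemma 1]{lmt}. Enlarging a cone by adding directions and taking the closure is the basic step of conic expansion; see \cite{luo_sturm_zhang} and \cite[Section 4]{waki_muramatsu}.

\begin{lemma}\label{lemma:relax}
If $d\in K$ has a nonzero Lorentz block, then there is a cone $\widetilde K$ with $m-1$ Lorentz factors such that $K\subseteq\widetilde K\subseteq\cl(K+\R d)$.
\end{lemma}
\begin{proof}
Let $a=d_{n_i}\neq 0$, so that $a_0>0$. Obtain $\widetilde K$ from $K$ by replacing the factor $\SOC{n_i}$ with the half-space $\{y\mid [a,y]\geq 0\}$, which contains it and is polyhedral.

Take $x\in\widetilde K$ whose block $y=x_{n_i}$ satisfies $[a,y]>0$. For large $t>0$,
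\[
y_0+ta_0>0\quad\text{and}\quad [y+ta,y+ta]\geq[y,y]+2t[a,y]>0,
\]
so $y+ta\in\SOC{n_i}$. The other factors are closed under addition, hence $x+td\in K$ and $x\in K+\R d$. Such points $x$ are dense in $\widetilde K$, since increasing $y_0$ strictly increases $[a,y]$.
\end{proof}

The next lemma supplies the direction. Its statement is a special case of \cite[Proposition 5]{lmt}, but we prove it from scratch.

\begin{lemma}\label{lemma:direction}
If $L$ is a subspace and $K+L$ is not closed, then some $d\in K\cap L$ has a nonzero Lorentz block.
\end{lemma}
\begin{proof}
By \eqref{eq:weak}, there is $c$ such that $(K,L,c)$ is weakly infeasible. For $k=1,2,\ldots$, let $x^k$ be a point of least norm in the nonempty closed set
\[
S_k=\{x\in K\mid \dist(x,L+c)\leq 1/k\}.
\]
A cluster point of $\{x^k\}$ would lie in $K\cap(L+c)$, so $\norm{x^k}\to\infty$. Restrict $k$ to a subsequence along which $x^k/\norm{x^k}$ converges to a unit vector $d$. Then $d\in K$, and $d\in L$ because $\dist(x^k,L)$ is bounded.

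Suppose that $d$ has no nonzero Lorentz block. Then $x^k-d$ has the same Lorentz blocks as $x^k$ and the same distance to $L+c$. For large $k$ it also satisfies every inequality $p_j^Tx\geq 0$: either $p_j^Td=0$ and the left-hand side is unchanged, or $p_j^Td>0$ and $p_j^Tx^k\to\infty$. So $x^k-d\in S_k$ for large $k$. But $d^Tx^k\to\infty$, so eventually
\[
\norm{x^k-d}^2=\norm{x^k}^2-2d^Tx^k+1<\norm{x^k}^2,
\]
contrary to the choice of $x^k$.
\end{proof}

\section{The number of directions needed to approach $K$}\label{sec:directions}
We can now prove Theorem 9 of \cite{lmt}. Our statement also records that the subspace can be chosen independently of $c$, which is implicit in the original proof.

\begin{theorem}\label{theo:main}
Let $K$ be a cone with $m$ Lorentz factors and let $L$ be a subspace. There is a subspace $L'\subseteq L$ with $\dim L'\leq m$ such that, whenever $(K,L,c)$ is weakly infeasible, $(K,L',c')$ is weakly infeasible for some $c'\in L+c$.
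\end{theorem}
\begin{proof}
Start with $\widehat K=K$ and $L'=\{0\}$, so that
\begin{equation}\label{eq:sandwich}
K\subseteq\widehat K\subseteq\cl(K+L').
\end{equation}
As long as $\widehat K+L$ is not closed, take $d\in\widehat K\cap L$ from Lemma \ref{lemma:direction}, relax $\widehat K$ along $d$ by Lemma \ref{lemma:relax}, and replace $L'$ with $L'+\R d$. This preserves \eqref{eq:sandwich}, because $\cl(\widehat K+\R d)\subseteq\cl(K+L'+\R d)$. Each step removes a Lorentz factor. So we stop after at most $m$ steps, with $\widehat K+L$ closed and $\dim L'\leq m$.

If $(K,L,c)$ is weakly infeasible, then $c\in\cl(K+L)\subseteq\widehat K+L$, so there is a point $c'\in\widehat K\cap(L+c)$. By \eqref{eq:sandwich}, $\dist(K,L'+c')=0$. Finally, $L'+c'$ does not meet $K$, since it is contained in $L+c$.
\end{proof}

In \cite{lmt}, the last paragraph of this proof corresponds to two applications of Proposition 7, one to $(K,L,c)$ and one to $(K,L',c')$. That proposition depends on Lemma 1, Theorem 2 and Propositions 5 and 6 of that paper, and through them on the dual characterization of strong infeasibility and on \cite[Theorem 20.3]{rockafellar}. The argument above does not even assume Farkas' lemma: the closedness of the sum of a polyhedral cone and a subspace is the case $m=0$ of Lemma \ref{lemma:direction}. Nor does it distinguish between blocks in the interior and on the boundary of a Lorentz cone.

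The bound cannot be improved, as the following extension of \cite[Example 8]{lmt} shows.

\begin{example}
Let $K$ be the product of $m\geq 1$ copies of $\SOC{3}$. Put $t_0=1$ and
\[
L+c=\{(t_1,t_1,t_0)\times(t_2,t_2,t_1)\times\ldots\times(t_m,t_m,t_{m-1})\mid t_1,\ldots,t_m\in\R\}.
\]
The distance from the $i$-th block to $\SOC{3}$ is $\varepsilon_i/\sqrt2$, where $\varepsilon_i=(t_i^2+t_{i-1}^2)^{1/2}-t_i$. We always have $\varepsilon_1>0$, while the choice $t_i=k^{2^i-1}$ gives $\varepsilon_i\leq 1/(2k)$ for all $i$. So $(K,L,c)$ is weakly infeasible.

Take any sequence in $L+c$ whose distance to $K$ tends to $0$. Whenever $t_{i-1}\geq 1$, we have $\varepsilon_i>0$, and the identity $t_{i-1}^2=\varepsilon_i(2t_i+\varepsilon_i)$ gives $t_i/t_{i-1}\geq(1-\varepsilon_i^2)/(2\varepsilon_i)$. By induction on $i$, every ratio $t_i/t_{i-1}$ tends to $+\infty$. Hence no nontrivial relation $\sum_{i=0}^m\lambda_it_i=0$ holds along the sequence, and no proper affine subspace of $L+c$ is at distance $0$ from $K$.
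\end{example}

\section{Recovering attainment in a strongly feasible problem}\label{sec:attainment}
The same construction gives the regularization of \cite[Theorem 11]{lmt}. The use of recession directions to restore attainment goes back at least to Abrams \cite{abrams}. For a cone $K$ with $m$ Lorentz factors and a linear map $\A$, consider
\begin{equation*}
\sup\{b^Ty\mid c-\A^Ty\in K\}. \tag{D}
\end{equation*}
We call $c-\A^Ty$ the slack of $y$, and we say that (D) is \emph{strongly feasible} if some slack lies in the relative interior $\ri K$. Put $L=\{\A^Tw\mid b^Tw=0\}$. Let $\widehat K$ and $L'$ be as at the end of the construction in Theorem \ref{theo:main}, and let (D$'$) be (D) with $\widehat K$ in place of $K$.

In this section only, we use two standard facts about a convex set $C$ \cite[Corollary 6.6.2 and Theorem 6.1]{rockafellar}. First, $\ri(C+M)=\ri C+M$ for every subspace $M$. Second, $(1-\beta)u+\beta v\in \ri C$ whenever $u\in\ri C$, $v\in\cl C$ and $0\leq\beta<1$.

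\begin{theorem}
If {\rm(D)} is strongly feasible, then:
\begin{enumerate}[i.]
\item {\rm(D$'$)} is strongly feasible and has the same optimal value as {\rm(D)};
\item if this value is finite, {\rm(D$'$)} attains it.
\end{enumerate}
\end{theorem}
\begin{proof}
$(i)$ The cones $K\subseteq\widehat K$ differ only in full-dimensional factors. They thus have the same span, and $\ri K\subseteq\ri\widehat K$.

Let the slack of $\hat y$ lie in $\ri K$, and hence in $\ri(K+L')$. If $y$ is feasible for (D$'$), its slack lies in $\cl(K+L')$ by \eqref{eq:sandwich}. So for $0\leq\beta<1$ the slack of $y_\beta=(1-\beta)\hat y+\beta y$ lies in $K+L'$. Thus $y_\beta+w$ is feasible for (D) for some $w$ with $b^Tw=0$ and $\A^Tw\in L'$. Its value tends to $b^Ty$ as $\beta\to1$, so the value of (D) is at least that of (D$'$). The reverse inequality follows from $K\subseteq\widehat K$.

$(ii)$ We may assume $b\neq 0$ and fix $z$ with $b^Tz=1$. A number $\mu$ is the value of a feasible point of (D$'$) exactly when $c-\mu\A^Tz\in\widehat K+L$. Since $\widehat K+L$ is closed, these numbers form a closed set, which contains its supremum if that is finite.
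\end{proof}

\section{Conclusion}\label{sec:conclusion}
We gave a self-contained proof that $m$ directions suffice to approach a product of $m$ Lorentz cones and a polyhedral cone (Theorem \ref{theo:main}). While the sum of the cone and $L$ fails to be closed, almost feasible points of least norm provide a direction, and this direction turns one Lorentz cone into a half-space. The resulting inclusions also show how to make a strongly feasible problem attain its optimal value.

\begin{thebibliography}{99}

\bibitem{abrams}
Abrams, R.A.: Projections of convex programs with unattained infima.
SIAM Journal on Control \textbf{13}, 706--718 (1975)

\bibitem{bertsekas_tseng}
Bertsekas, D.P., Tseng, P.: Set intersection theorems and existence of optimal solutions.
Mathematical Programming \textbf{110}, 287--314 (2007)

\bibitem{hu}
Hu, H.: An exact dual for second-order cone programming using only Lorentz-cone constraints.
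arXiv:2609.06757 (2026)

\bibitem{liu_pataki}
Liu, M., Pataki, G.: Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming.
Mathematical Programming \textbf{167}, 435--480 (2018). arXiv:1507.00290

\bibitem{lobo}
Lobo, M.S., Vandenberghe, L., Boyd, S., Lebret, H.: Applications of second-order cone programming.
Linear Algebra and its Applications \textbf{284}, 193--228 (1998)

\bibitem{lmt_sdp}
Louren\c{c}o, B.F., Muramatsu, M., Tsuchiya, T.: A structural geometrical analysis of weakly infeasible SDPs.
Journal of the Operations Research Society of Japan \textbf{59}, 241--257 (2016). arXiv:1507.06843

\bibitem{lmt}
Louren\c{c}o, B.F., Muramatsu, M., Tsuchiya, T.: Weak infeasibility in second order cone programming.
Optimization Letters \textbf{10}, 1743--1755 (2016). Statement numbers refer to arXiv:1509.05168

\bibitem{lmt_poly}
Louren\c{c}o, B.F., Muramatsu, M., Tsuchiya, T.: Facial reduction and partial polyhedrality.
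SIAM Journal on Optimization \textbf{28}, 2304--2326 (2018). arXiv:1512.02549

\bibitem{luo_sturm_zhang}
Luo, Z.Q., Sturm, J.F., Zhang, S.: Duality results for conic convex programming.
Tech. rep., Econometric Institute, Erasmus University Rotterdam (1997)

\bibitem{luo_zhang}
Luo, Z.Q., Zhang, S.: On extensions of the Frank--Wolfe theorems.
Computational Optimization and Applications \textbf{13}, 87--110 (1999)

\bibitem{rockafellar}
Rockafellar, R.T.: Convex Analysis. Princeton University Press (1970)

\bibitem{waki_muramatsu}
Waki, H., Muramatsu, M.: Facial reduction algorithms for conic optimization problems.
Journal of Optimization Theory and Applications \textbf{158}, 188--215 (2013)

\end{thebibliography}
\end{document}
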